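\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Penalty decomposition with a separate evaluation budget for each term of a convex black-box sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization, over a compact convex set, of a sum of convex Lipschitz terms, each known through its own oracle. The terms may share variables in any way and can be evaluated separately, also at infeasible points. We prove that each term can be given the evaluation budget of a single-function method. For any accuracies $\eps_j>0$, a penalty decomposition method returns a feasible point with expected error at most $\sum_j\eps_j$. Up to logarithmic factors, a term in $d_j$ variables receives at most $d_j$ subgradient calls, or $d_j^2$ exact evaluations, or $d_j^3(1+\sigma_j^2/\eps_j^2)$ evaluations with additive i.i.d.\ noise of variance $\sigma_j^2$. A smooth term of any dimension receives the number of gradient calls of an accelerated method. These bounds hold for all terms at once and in every run, and the bound for one term involves none of the others. On disjoint variables, lower bounds add in the same way. Only oracle calls are counted, and the calls are made sequentially.
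\end{abstract}

\noindent\textbf{AMS classification:} 90C56, 90C25, 90C60

\section{Introduction}\label{sec1}
This work concerns problems of the form
\begin{equation}\label{prob}
\min_{x\in X}\; f(x)=\sum_{j=1}^m f_j(A_jx),
\end{equation}
where $X\subset\R^n$ is a nonempty compact convex set with an available Euclidean projection, the matrices $A_j\in\R^{d_j\times n}$ are known, and each convex function $f_j:\R^{d_j}\to\R$ is accessed through its own oracle. If every $A_j$ selects a few coordinates, $f$ is coordinate partially separable.

General accounts of derivative-free optimization are given in \cite{CSV,LMW}, and the practical value of partial separability is documented in \cite{PT}. Cecere, Lapucci, Pucci and Sciandrone \cite{CLPS} single out four reasons for treating the terms of a sum individually: a term may have few variables, it may be expensive, it may be noisy, or its gradient may be available. They give each term a private copy of its variables, tie the copies together by a penalty, and prove convergence to stationary points for smooth, possibly nonconvex terms. They also suggest that this decomposition should limit the damage done by a few noisy terms, and should let white-box terms use their gradients. They do not bound the number of evaluations.

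Behind these suggestions lies one question: \emph{can every term be evaluated as sparingly as if it were alone?} We give a positive answer for convex problems, in the following setting. We are given $x^0\in X$ and radii $R_j>0$ such that $A_jX$ lies in the ball $Y_j$ with center $A_jx^0$ and radius $R_j$. Each term is of one of four types, with known constants.
\begin{enumerate}
\item[(F)] \emph{First-order term.} There is a subgradient selection $f_j'$ with $\|f_j'\|\le G_j$ on $Y_j$ and
\[
f_j(y')\le f_j(y)+\ip{f_j'(y)}{y'-y}+\tfrac{L_j}{2}\|y'-y\|^2+M_j\|y'-y\|\qquad(y,y'\in Y_j).
\]
A call at $y\in Y_j$ returns $f_j'(y)+\zeta$. Conditionally on the past, $\E\zeta=0$ and $\E\|\zeta\|^2\le\sigma_j^2$.
\item[(S)] \emph{Subgradient term.} $f_j$ is $G_j$-Lipschitz on $\R^{d_j}$. A call at any point returns the value and a subgradient.
\item[(V)] \emph{Exact black box.} $f_j$ is $G_j$-Lipschitz on $\R^{d_j}$. A call at any point returns the value.
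\item[(N)] \emph{Noisy black box.} $f_j$ is $G_j$-Lipschitz on $\R^{d_j}$. A call at any point $y$ returns $f_j(y)+\zeta$. The noise $\zeta$ is independent of $y$ and of the past. It has a fixed, possibly unknown law with mean zero and variance at most $\sigma_j^2$.
\end{enumerate}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. For any $\eps_1,\dots,\eps_m>0$, Algorithm \ref{alg:pd}, with the local methods of Sections \ref{sec3}--\ref{sec5}, returns $\bar x\in X$ such that
\[
\E f(\bar x)-\min_X f\le\sum_{j=1}^m\eps_j .
\]
In every run and for every $j$, it calls the oracle of $f_j$ at most $CQ_j$ times, where $\Lambda_j=\log(2+d_jG_jR_j/\eps_j)$ and
\[
Q_j=\begin{cases}
1+\sqrt{L_jR_j^2/\eps_j}+(M_j+\sigma_j)^2R_j^2/\eps_j^2&\text{for type \textup{(F)}},\\[2pt]
d_j\Lambda_j^2&\text{for type \textup{(S)}},\\[2pt]
d_j^2\Lambda_j^2&\text{for type \textup{(V)}},\\[2pt]
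d_j^3\Lambda_j^6\,(1+\sigma_j^2/\eps_j^2)&\text{for type \textup{(N)}}.
\end{cases}
\]
If all terms are of type \textup{(S)}, or of type \textup{(F)} with $\sigma_j=0$, the method is deterministic.
\end{theorem}

For example, suppose that a smooth white-box term in all $n$ variables is coupled with many small exact black boxes and one small noisy simulator. To reach error $\eps$, the smooth term needs $O(1+\sqrt{LR^2/\eps})$ gradients. Each exact black box needs a number of evaluations that is polylogarithmic in $m/\eps$. Only the noisy simulator pays a factor $\eps^{-2}$.

For a single function the numbers $Q_j$ are familiar. The first is the optimal first-order rate \cite{NY,Lan12}. Up to logarithms, the second is the rate of cutting-plane methods and the third is the bound of Protasov \cite{Pro}, for which nearly quadratic lower bounds were recently found \cite{Ker,ZZQL}. For noisy values, the order $d^3/\eps^2$ was obtained in \cite{LG,FHLM}; see also \cite{BJLR}. There the exponent of $d$ is not settled: it is at least $5/2$ \cite{RH}, and the preprint \cite{cubic} announces a subcubic bound for one function.

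For sums, earlier work follows two separate lines. Sliding methods \cite{Lan16,LO,Iva,ZJ} separate the oracle counts of first-order terms, and they extend to gradients estimated from function values \cite{BGG}. In our setting they charge every term a power of $1/\eps$. When all terms are of type (S), Dong, Jiang, Lee, Padmanabhan and Ye \cite{DJLPY} need $\tilde O(\sum_jd_j)$ calls in total, and Ghadiri et al.\ \cite{GLPSWY} bound a weighted total. These two results are the closest to ours. They do not bound the calls to each oracle by its own dimension, and they do not cover noisy values or dimension-free rates. Cutting-plane and gradient methods have been combined by nesting \cite{Gla}, which multiplies their iteration counts. To our knowledge, the individual bounds of Theorem \ref{main} are new even when all terms are of type (S), where they cost one more logarithm than \cite{DJLPY}. So are the bounds for sums of a smooth term and small black boxes.

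The proof reduces \eqref{prob} to an inequality that each term must satisfy on its own, against arbitrary linear perturbations. For terms with few variables we obtain it by running one localization method on the epigraph and another on the affine minorants, so that each test produces a cut in one of the two. Keeping both an outer and an inner description of each term is an idea of \cite{DJLPY}. A doubling rule, paid for by the cuts already made, then turns a bound on the total into a bound for each term. For noisy terms we construct a localization method whose progress does not depend on the scale of the function.

The paper is arranged as follows. Section \ref{sec2} contains the decomposition scheme. Section \ref{sec3} treats type (F), Section \ref{sec4} types (S) and (V), and Section \ref{sec5} type (N). In Section \ref{sec6} we complete the proof of Theorem \ref{main}, derive a bound on the total cost and prove lower bounds. Section \ref{sec7} lists open questions.

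\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\Pi_Z$ for the projection onto $Z$, and $e_i$ for the coordinate vectors. The letters $C,C_0,C_1,C_2$ denote absolute constants, and $C$ may change from line to line. The symbol $\tilde O$ hides logarithmic factors.

\section{An exact penalty decomposition approach}\label{sec2}
As in \cite{CLPS}, term $j$ receives a copy $y_j$ of $A_jx$. In place of a quadratic penalty with a growing parameter, we use the exact penalty function
\[
P(x,y)=\sum_{j=1}^m\big(f_j(y_j)+G_j\|y_j-A_jx\|\big).
\]
The variable $x$ is updated by projected subgradient steps on $P$, which need no oracle. Each copy is controlled by a \emph{local method}, which sees the rest of the problem only through subgradients of its penalty term.

A local method for term $j$ runs for $T$ steps. At step $t$ it may call its oracle any number of times, possibly zero. It then announces a point $y_t$ and receives a vector $p_t$ with $\|p_t\|\le G_j$, which we call the \emph{price}. The announced points must lie in $Y_j$ for type (F) and are unrestricted otherwise. Let $\bar y=\frac1T\sum_ty_t$. The method has \emph{accuracy} $\eps$ if
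\begin{equation}\label{local}
\E\Big[f_j(\bar y)-f_j(v)+\frac1T\sum_{t=1}^T\ip{p_t}{y_t-v}\Big]\le\eps
\end{equation}
for every fixed $v\in Y_j$ and every rule that chooses $p_t$ from the past, including $y_t$. We will make the number of oracle calls independent of $T$.

In Algorithm \ref{alg:pd}, $\Delta>0$ is a bound on the diameter of $X$, and $\bar G>0$ is a bound on $\sum_jG_j\|A_j\|$.

\begin{algorithm}[h]
\caption{\texttt{Exact Penalty Decomposition}}\label{alg:pd}
\textbf{Input:} $x_1=x^0$, an integer $T$, one local method for each term\\
\For{$t=1,\dots,T$}{
\For{$j=1,\dots,m$}{
Local method $j$ announces $y_{j,t}$; set $r_{j,t}=y_{j,t}-A_jx_t$\\
Send it the price $p_{j,t}=G_jr_{j,t}/\|r_{j,t}\|$ (zero if $r_{j,t}=0$)
}
Set $x_{t+1}=\Pi_X\big(x_t+\frac{\Delta}{\bar G\sqrt T}\sum_jA_j^\top p_{j,t}\big)$
}
\Return $\bar x=\frac1T\sum_tx_t$
\end{algorithm}

\subsection{Convergence analysis}
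We use the standard estimate for projected steps \cite{Zin}. Let $Z$ be closed and convex with diameter at most $\Delta$. Let $z_1\in Z$, $\|q_t\|\le\Gamma$ and $z_{t+1}=\Pi_Z(z_t-\Delta q_t/(\Gamma\sqrt N))$. Then
\begin{equation}\label{ogd}
\sum_{t=1}^N\ip{q_t}{z_t-z}\le\Delta\Gamma\sqrt N\qquad\text{for all }z\in Z .
\end{equation}

\begin{proposition}\label{compose}
If local method $j$ has accuracy $\eps_j$ for each $j$, then Algorithm \ref{alg:pd} satisfies
\[
\E f(\bar x)-\min_Xf\le\sum_j\eps_j+\Delta\bar G/\sqrt T .
\]
\end{proposition}
\begin{proof}
Let $x^*$ be a minimizer. Lipschitz continuity and the choice of the prices give
\[
f_j(A_j\bar x)\le f_j(\bar y_j)+\frac{G_j}{T}\sum_t\|r_{j,t}\|=f_j(\bar y_j)+\frac1T\sum_t\ip{p_{j,t}}{y_{j,t}-A_jx_t}.
\]
Therefore
\[
f(\bar x)-f(x^*)\le\sum_j\Big[f_j(\bar y_j)-f_j(A_jx^*)+\frac1T\sum_t\ip{p_{j,t}}{y_{j,t}-A_jx^*}\Big]+\frac1T\sum_t\Big\langle\sum_jA_j^\top p_{j,t},\,x^*-x_t\Big\rangle .
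\]
Apply \eqref{local} with $v=A_jx^*$ to each bracket, and \eqref{ogd} to the last sum.
\end{proof}

\begin{remark}
The ability to minimize each term alone does not imply \eqref{local} with the same budget. With a proximal oracle, one call minimizes a term plus any linear function to any accuracy. Yet in high dimension a sum of such terms needs $\Omega(1/\eps)$ calls \cite{WS}. So \eqref{local} has to be proved for each kind of oracle.
\end{remark}

Sections \ref{sec3}--\ref{sec5} deal with a single term, and we drop the index $j$.

\section{A local method for first-order terms}\label{sec3}
The method is the accelerated scheme of \cite{Lan12}, with each proximal step replaced by a block of steps that use no oracle. This is the mechanism of gradient sliding \cite{Lan16}.

Fix integers $K\ge1$ and $T\ge2K^2$. Put $t_k=\lceil Tk^2/K^2\rceil$, $\theta_k=t_k/T$ and $\alpha_k=\theta_k-\theta_{k-1}$. Then $1/(2K^2)\le\alpha_k\le2k/K^2$ and $\theta_k\ge k^2/K^2$, so that
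\begin{equation}\label{weights}
\alpha_k^2/\theta_k\le4/K^2,\qquad\sum_{k=1}^K\alpha_k^2\le2/K .
\end{equation}
Let $\beta'=(M+\sigma)/(R\sqrt K)$ and $\beta=4L/K^2+\beta'$.

\begin{algorithm}[h]
\caption{\texttt{First-Order Local Method}}\label{alg:fo}
Let $c_0=\bar y_0$ be the center of $Y$\\
\For{$k=1,\dots,K$}{
Call the oracle at $u_k=(\theta_{k-1}\bar y_{k-1}+\alpha_kc_{k-1})/\theta_k$ and obtain $g_k$\\
Set $\Gamma_k=\|g_k\|+G+2R\beta/\alpha_k$ and $y=c_{k-1}$\\
\For{$t=t_{k-1}+1,\dots,t_k$}{
Announce $y_t=y$ and receive $p_t$\\
Set $y=\Pi_Y\Big(y_t-\frac{2R}{\Gamma_k\sqrt{\alpha_kT}}\big(g_k+p_t+\frac{\beta}{\alpha_k}(y_t-c_{k-1})\big)\Big)$
}
Let $c_k$ be the mean of the points announced in this block\\
Set $\bar y_k=(\theta_{k-1}\bar y_{k-1}+\alpha_kc_k)/\theta_k$
}
\end{algorithm}

\subsection{Convergence analysis}
\begin{proposition}\label{typeF}
For a term of type \textup{(F)}, Algorithm \ref{alg:fo} makes $K$ calls and has accuracy
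\[
\frac{2LR^2}{K^2}+\frac{2(M+\sigma)R}{\sqrt K}+\frac{2RK(2G+\sigma+4R\beta K^2)}{\sqrt T}.
\]
\end{proposition}
\begin{proof}
Fix $v\in Y$, and put $s_k=\|c_k-c_{k-1}\|$ and $\zeta_k=g_k-f'(u_k)$. We have
\[
2\ip{y_t-c_{k-1}}{y_t-v}=\|y_t-c_{k-1}\|^2+\|y_t-v\|^2-\|c_{k-1}-v\|^2 .
\]
Apply \eqref{ogd} to block $k$, divide by $T$, and use Jensen's inequality on the first two squares. This gives
\begin{equation}\label{block}
\alpha_k\ip{g_k}{c_k-v}+\frac1T\sum_{t=t_{k-1}+1}^{t_k}\ip{p_t}{y_t-v}\le\frac\beta2\big(\|c_{k-1}-v\|^2-\|c_k-v\|^2-s_k^2\big)+\frac{2R\Gamma_k}{\sqrt T}.
\end{equation}
Since $\|\bar y_k-u_k\|=\alpha_ks_k/\theta_k$, the upper bound in (F), convexity and \eqref{weights} give
\[
\theta_kf(\bar y_k)\le\theta_{k-1}f(\bar y_{k-1})+\alpha_kf(v)+\alpha_k\ip{f'(u_k)}{c_k-v}+\frac{2L}{K^2}s_k^2+M\alpha_ks_k .
\]
Moreover,
\[
\ip{f'(u_k)}{c_k-v}\le\ip{g_k}{c_k-v}+\|\zeta_k\|s_k-\ip{\zeta_k}{c_{k-1}-v},
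\]
and the last term has mean zero. After adding \eqref{block}, the terms that contain $s_k$ sum to
\[
\alpha_k(M+\|\zeta_k\|)s_k-\frac{\beta'}2s_k^2\le\frac{\alpha_k^2(M+\|\zeta_k\|)^2}{2\beta'} .
\]
They vanish if $M+\sigma=0$. Now sum over $k$, take expectations, and note that $\theta_K=1$ and $\bar y_K=\bar y$. The left side of \eqref{local} is at most
\[
\frac{\beta R^2}2+\frac{(M+\sigma)R}{\sqrt K}+\frac{2R}{\sqrt T}\sum_k\E\Gamma_k .
\]
Finally, $\E\Gamma_k\le2G+\sigma+4R\beta K^2$.
\end{proof}

\section{A two-sided local method for terms with few variables}\label{sec4}
In this section and the next we translate and rescale so that $Y$ is the unit ball of $\R^d$ and $f$ is $1$-Lipschitz. Prices then satisfy $\|p_t\|\le1$. We fix $\eps\in(0,1/4]$ and put
\[
D=d+1,\qquad\delta=\eps/8,\qquad\Lambda=\log(D/\eps),\qquad J=\lceil\log_2(1/\eps)\rceil .
\]

A \emph{localizer} of radius $r$ is a deterministic procedure that keeps a center $\mu\in\R^D$ with $\|\mu\|\le r$. It accepts two instructions: a \emph{linear step} with a vector $q$, and a \emph{cut} with a normal $\hat n\ne0$. A \emph{target} is a point $\omega$ with $\|\omega\|\le r-\delta$. A cut is \emph{valid} for $\omega$ if $\ip{\hat n}{\omega'-\mu}\le0$ whenever $\|\omega'-\omega\|\le\delta$. The localizer has constants $(K,\Gamma)$ if, for every target $\omega$, some function $U$ of its state, called the potential, satisfies:
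\begin{enumerate}[(L1)]
\item $U\le1$ at the start, and $U\ge0$ as long as all cuts have been valid;
\item a linear step with $\Gamma\|q\|^2\le1$ changes $U$ by at most $\ip{q}{\omega-\mu}+\Gamma\|q\|^2$;
\item a valid cut lowers $U$ by at least $1/K$.
\end{enumerate}

We run two localizers. The \emph{primal} one has radius $2$, and its center $(y,s)$ is a guess for a point of the epigraph of $f$. The \emph{dual} one has radius $5$, and its center $(\lambda,b)$ is a guess for an affine minorant $\ell=\ip{\lambda}{\cdot}+b$ of $f$. If $\ell(y)>s$, the two guesses cannot both be right, and the value $f(y)$ exposes one that is wrong. Otherwise no evaluation is made. The details are in Algorithm \ref{alg:two}, where the \emph{primal cut} is an operation that depends on the oracle and is specified later.

\begin{algorithm}[h]
\caption{\texttt{Two-Sided Local Method}}\label{alg:two}
Estimate $f(0)$ within $\eps$ and subtract the estimate from $f$\\
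Set $\tau=\eps$ and $k=0$, and start both localizers\\
\For{$t=1,\dots,T$}{
\While{$\tau<1$ \textup{and} $\ell(y)>s+4\eps$}{
Compute an estimate $\hat f$ of $f(y)$ within $\eps$\\
\leIf{$\hat f\ge s+2\eps$}{make a primal cut}{make a dual cut with normal $(y,1)$}
Set $k=k+1$\\
\lIf{$k=4K$}{double $\tau$, set $k=0$ and restart both localizers}
}
\eIf{$\tau<1$}{
Announce $y_t=y$ and receive $p_t$\\
Make the primal linear step $(p_t,1)/(\tau T)$ and the dual linear step $-(y_t,1)/(\tau T)$
}{Announce $y_t=0$}
}
\end{algorithm}

\subsection{Convergence analysis}
Suppose that $|f(0)|\le\eps$. For $v\in Y$, the point $\omega^v=(v,f(v)+\eps/4)$ is then a primal target. Since $\sqrt2\,\delta\le\eps/4$,
\begin{equation}\label{inside}
f(y')\le s'\quad\text{whenever }\|(y',s')-\omega^v\|\le\delta .
\end{equation}

\begin{assumption}\label{ass}
Both localizers have constants $(K,\Gamma)$, where $K$ is an integer and $\Gamma\ge1$. A primal cut may use one estimated subgradient. Each estimate of a value or subgradient fails to have its required precision with conditional probability at most $\pi=\eps/(216KJ)$. Suppose that a primal cut is made when $|f(0)|\le\eps$ and $f(y)-s\ge\eps$, and that its estimate, if any, has the required precision. Then, for every $v\in Y$, the cut keeps the potential of $\omega^v$ nonnegative and lowers it by at least $1/K$ in conditional expectation.
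\end{assumption}

\begin{proposition}\label{twosided}
Algorithm \ref{alg:two} makes at most $4KJ$ cuts and $4KJ+1$ value estimates in every run. If Assumption \ref{ass} holds and $T\ge28\Gamma/\eps^2$, it has accuracy $7\eps$.
\end{proposition}
\begin{proof}
Call \emph{phase} $i$ the part of the run in which $\tau=\tau_i=2^i\eps$. The phase is \emph{active} if $\tau_i<1$. There are at most $J$ active phases, and each has at most $4K$ cuts. This proves the first claim.

Consider the ideal run in which every failed estimate is replaced by the exact quantity. There are at most $9KJ$ estimates, so the ideal and the real run differ with probability at most $\eps/24$. The expression inside the expectation in \eqref{local} lies in $[-6,6]$. It is therefore enough to prove accuracy $13\eps/2$ for the ideal run.

Fix $v\in Y$. Let $\ell^*$ be an affine minorant of $f$ with $\ell^*(\bar y)=f(\bar y)$. Its slope has norm at most $1$, and $|\ell^*(0)|\le17/4$, so it is a dual target. Since $\ell^*$ is affine, the expression in \eqref{local} equals $\frac1T\sum_t\mathcal E_t$, where
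\[
\mathcal E_t=\ip{p_t}{y_t-v}+\ell^*(y_t)-f(v).
\]
In an active phase, let $(y_t,s_t)$ and $\ell_t$ be the centers when $y_t$ is announced. The loop has ended, so $\ell_t(y_t)\le s_t+4\eps$. Hence
\begin{equation}\label{split}
\mathcal E_t\le\underbrace{\ip{(p_t,1)}{(y_t,s_t)-\omega^v}}_{\mathcal E_t'}+\underbrace{\ell^*(y_t)-\ell_t(y_t)}_{\mathcal E_t''}+\frac{17}{4}\eps .
\end{equation}
Let $\mathcal T_i$ be the set of steps announced in phase $i$. Let $k_i'$ and $k_i''$ be the numbers of primal and dual cuts in that phase. Every linear step satisfies $\Gamma\|q\|^2\le5\Gamma/(\eps T)^2\le1$.

\smallskip\noindent\emph{Dual localizer.} A dual cut is made only if $f(y)<s+3\eps<\ell(y)-\eps$. If the coefficients of $\ell'$ are within $\delta$ of those of $\ell^*$, then $\ell'(y)\le f(y)+\sqrt5\,\delta<\ell(y)$. So the cut is valid for $\ell^*$. Sum (L2) and (L3) over an active phase and use (L1):
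\begin{equation}\label{dual}
\frac1T\sum_{t\in\mathcal T_i}\mathcal E_t''+\frac{\tau_ik_i''}{K}\le\tau_i+\frac{5\Gamma|\mathcal T_i|}{\eps T^2}.
\end{equation}
This holds along every path, so it does not matter that $\ell^*$ is chosen at the end of the run.

\smallskip\noindent\emph{Primal localizer.} A primal cut is made only if $f(y)-s\ge\eps$. The target $\omega^v$ is known to the analysis from the start of each phase, and a phase has at most $T+4K$ instructions. By (L1), (L2) and Assumption \ref{ass}, conditionally on the history at the start of an active phase $i$,
\begin{equation}\label{primal}
\E\Big[\frac1T\sum_{t\in\mathcal T_i}\mathcal E_t'+\frac{\tau_ik_i'}{K}-\frac{2\Gamma|\mathcal T_i|}{\eps T^2}\Big]\le\tau_i .
\end{equation}

\smallskip\noindent\emph{Summing the phases.} If an inactive phase $i$ is reached, it has no cuts, and $\mathcal E_t\le1+f(0)-f(v)\le2\le2\tau_i$ at each of its steps. Let $N$ be the index of the last phase reached. Combining \eqref{split}--\eqref{primal},
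\[
\E\,\frac1T\sum_t\mathcal E_t\le\E\sum_{i=0}^N\tau_i\Big(2-\frac{k_i'+k_i''}{K}\Big)+\frac{17}4\eps+\frac{7\Gamma}{\eps T}.
\]
Every phase before the last has exactly $4K$ cuts. The sum on the right is thus at most
\[
2\tau_N-2\sum_{i<N}\tau_i=2\eps .
\]
Since $7\Gamma/(\eps T)\le\eps/4$, the total is at most $13\eps/2$.
\end{proof}

\begin{remark}
The last cancellation is what yields a bound for each term. Prices can force many cuts on a term, but only by making its contribution to \eqref{local} negative. That gain pays for continuing with a doubled $\tau$. Restarts paid for by negative regret also appear in bandit optimization \cite{BLE,FHLM}.
\end{remark}

\subsection{Exact oracles}
For exact oracles we use the center of gravity. The state consists of a convex body $Z$, initially the ball of radius $r$, and a vector $\bar q$, initially zero. Put $\Lambda_c=D\log(r/\delta)$. The center $\mu$ is the mean of the density on $Z$ proportional to $\exp(-\Lambda_c\ip{\bar q}{\cdot})$. A linear step adds $q$ to $\bar q$. A cut intersects $Z$ with $\{\omega':\ip{\hat n}{\omega'-\mu}\le0\}$.

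\begin{proposition}\label{centroid}
This localizer has constants $(3\Lambda_c,\ r^2\Lambda_c)$.
\end{proposition}
\begin{proof}
Let $\mathcal V$ be the volume of a ball of radius $\delta$, and set
\[
U=\frac1{\Lambda_c}\log\Big(\frac1{\mathcal V}\int_Ze^{-\Lambda_c\ip{\bar q}{\omega'-\omega}}\,d\omega'\Big).
\]
Initially $U=1$. After valid cuts, $Z$ still contains the $\delta$-ball around $\omega$, so $U\ge0$ by Jensen's inequality. A linear step changes $U$ by $\Lambda_c^{-1}\log\E e^{-\Lambda_c\ip{q}{\omega'-\omega}}$, where $\omega'$ has the current density. By Hoeffding's lemma this is at most $\ip q{\omega-\mu}+\Lambda_cr^2\|q\|^2/2$. Finally, every half-space containing the mean of a log-concave density has mass at least $1/e$ \cite[Lemma 5.12]{LV}. A cut therefore lowers $U$ by at least $\Lambda_c^{-1}\log\frac e{e-1}\ge1/(3\Lambda_c)$.
\end{proof}

\begin{proposition}\label{typeSV}
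For $T\ge CD\Lambda/\eps^2$, there is a local method of accuracy $7\eps$ with $O(d\Lambda^2)$ calls for type \textup{(S)}, and one with $O(d^2\Lambda^2)$ calls for type \textup{(V)}.
\end{proposition}
\begin{proof}
Use Algorithm \ref{alg:two} with the localizers of Proposition \ref{centroid}, so that $K,\Gamma=O(d\Lambda)$. Values are exact. The primal cut has normal $(g,-1)$, where $g$ is required to satisfy
\begin{equation}\label{approxsub}
f(y')\ge f(y)+\ip g{y'-y}-\eps\qquad\text{for }\|y'\|\le2 .
\end{equation}
For $(y',s')$ within $\delta$ of $\omega^v$, \eqref{inside} and \eqref{approxsub} give
\[
\ip g{y'-y}-(s'-s)\le(f(y')-s')-(f(y)-s)+\eps\le0 .
\]
So the cut is valid. For type (S), the oracle supplies $g$.

For type (V) we use finite differences at a random point, as in \cite{LSV}. Let $\alpha=\eps/(4\sqrt d)$ and $\kappa=\pi\alpha\eps/(8d)$. Draw $u$ uniformly from $y+[-\alpha,\alpha]^d$, and put $g_i=(f(u+\kappa e_i)-f(u))/\kappa$. By convexity, almost surely
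\[
0\le g_i-\partial_if(u)\le\partial_if(u+\kappa e_i)-\partial_if(u).
\]
The integral of the right side over $u_i$ is a difference of two increments of $f$ over segments of length $\kappa$, so it is at most $2\kappa$. Hence $\E\|g-\nabla f(u)\|\le d\kappa/\alpha=\pi\eps/8$. With probability at least $1-\pi$ we have $\|g-\nabla f(u)\|\le\eps/8$. Since $\|u-y\|\le\eps/4$, the vector $\nabla f(u)$ satisfies \eqref{approxsub} with $\eps/2$ in place of $\eps$. Since $\|y'-y\|\le4$, the vector $g$ then satisfies \eqref{approxsub}. This costs $d+1$ calls per primal cut.

In both cases Assumption \ref{ass} holds, and Proposition \ref{twosided} applies with $J=O(\Lambda)$.
\end{proof}

\section{A derivative-free localizer for noisy terms}\label{sec5}
Noisy values do not give reliable cutting planes cheaply. We therefore use a localizer that accepts very noisy updates, provided that they are correct on average. As in \cite{LG,FHLM}, it maintains an ellipsoid and updates it with Gaussian estimates of first and second derivatives. Those methods use a quadratic potential, whose analysis needs the minimizer to stay in a bounded region around the center. Prices can destroy that property, so we use a potential of linear growth.

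The state is a triple $(c,B,a)$, where $c,a\in\R^D$, $\|a\|\le1/4$, and $B\in\R^{D\times D}$ has $\det B>0$. The center is $\mu=c-32B^{-1}a$. For $\omega\in\R^D$ put
\[
w=B(\omega-c),\qquad\varphi=\sqrt{1+\|w\|^2},\qquad z=B(\omega-\mu)=w+32a,\qquad\psi=\frac w\varphi+a,
\]
and define
\begin{equation}\label{V}
V(\omega)=\varphi+\ip aw+16\|a\|^2-\frac1D\log\det B .
\end{equation}
Note that $\|z\|\le9\varphi$ and $\|\psi\|\le5/4$. The basic operation is Algorithm \ref{alg:upd}.

\begin{algorithm}[h]
\caption{\texttt{Update}$(g,H,\gamma;\nu)$}\label{alg:upd}
\textbf{Input:} vectors $g,\gamma\in\R^D$, a symmetric matrix $H$, a number $\nu\ge0$\\
\lIf{$\max\{\|g\|,\|H\|_F,\|\gamma\|\}>1/20$}{set $(g,H,\gamma)=0$}\label{l:trunc}
Set $B=(I+H)B$, then $c=c-B^{-1}(32Ha+\gamma)$, then $a=a+g$\label{l:main}\\
\lIf{$\|a\|>1/4$}{multiply $B$ and $a$ by $1/(4\|a\|)$}\label{l:restore}
Multiply $B$ and $a$ by $\exp(-C_0D\nu^2)$\label{l:shrink}
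\end{algorithm}

\subsection{Convergence analysis}
The first-order effect of an update on $V(\omega)$ is
\[
\chi(\omega)=\ip gz+\ip\psi{Hz+\gamma}-\frac{\tr H}{D}.
\]
The next result bounds all other effects by a quantity that does not depend on $\omega$.

\begin{proposition}\label{update}
There is an absolute constant $C_0\ge1$ with the following property. Suppose that $C_0D\nu^2\le1$ and that the random input $(g,H,\gamma)$ satisfies
\[
\E\ip ge^2\le\nu^2,\qquad\E\ip\gamma e^2\le\nu^2,\qquad\E\ip e{He'}^2\le\nu^2
\]
for all unit vectors $e,e'$. Then, for every $\omega\in\R^D$, the function $V^+$ of the updated state satisfies
\[
\E V^+(\omega)\le V(\omega)+\E\chi(\omega)+2C_0D\nu^2 .
\]
\end{proposition}
\begin{proof}
The symbols $w,\varphi,z,\psi$ refer to the state before the update.

\smallskip\noindent\emph{Lines \ref{l:trunc} and \ref{l:main}.} Suppose that the input is not discarded. Line \ref{l:main} replaces $w$ by $w+u$, where $u=Hz+\gamma$. Concavity of the square root gives
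\[
\sqrt{1+\|w+u\|^2}\le\varphi+\frac{\ip wu}{\varphi}+\frac{\|u\|^2}{2\varphi}.
\]
Also $\log\det(I+H)\ge\tr H-\|H\|_F^2$. So $V(\omega)$ changes by at most
\[
\chi+\frac{\|u\|^2}{2\varphi}+\ip gu+16\|g\|^2+\frac{\|H\|_F^2}D\le\chi+\frac{\|u\|^2}{\varphi}+17\varphi\|g\|^2+\frac{\|H\|_F^2}D .
\]
The hypotheses give
\[
\E\|g\|^2\le D\nu^2,\quad\E\|\gamma\|^2\le D\nu^2,\quad\E\|Hz\|^2\le81D\nu^2\varphi^2,\quad\E\|H\|_F^2\le D^2\nu^2 .
\]
Hence the terms after $\chi$, which are nonnegative, have expectation at most $182D\nu^2\varphi$.

By Markov's inequality, the input is discarded with probability at most $1200D^2\nu^2$. Also $(\E\chi^2)^{1/2}\le23\nu\varphi$. By the Cauchy--Schwarz inequality, the expectation of $|\chi|$ on that event is at most $805D\nu^2\varphi$. Altogether, the two lines change $V(\omega)$ by at most $\E\chi+1000D\nu^2\varphi$ in expectation. After them, $\|a\|\le3/10$. Since $\|u\|\le(9\varphi+1)/20\le\varphi/2$, the new value of $\sqrt{1+\|w\|^2}$ is at least $\varphi/2$.

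\smallskip\noindent\emph{Lines \ref{l:restore} and \ref{l:shrink}.} Multiply $B$ and $a$ by a factor $\theta$, with $c$ fixed. Let $w_\theta,a_\theta,\varphi_\theta,V_\theta$ be the resulting quantities. From \eqref{V},
\[
\frac{dV_\theta}{d\log\theta}=\frac{\|w_\theta\|^2}{\varphi_\theta}+2\ip{a_\theta}{w_\theta}+32\|a_\theta\|^2-1\ge(1-2\|a_\theta\|)\varphi_\theta+32\|a_\theta\|^2-2 .
\]
This is nonnegative when $1/4\le\|a_\theta\|\le1/2$. So line \ref{l:restore}, whose factor is at least $5/6$, does not increase $V(\omega)$.

Throughout line \ref{l:shrink} we have $\|a_\theta\|\le1/4$ and $\varphi_\theta\ge\frac12\cdot\frac56\cdot\frac1e\,\varphi\ge\varphi/7$. The derivative is then at least $\varphi/14-2$, so this line changes $V(\omega)$ by at most $C_0D\nu^2(2-\varphi/14)$. With $C_0=14000$, the terms in $\varphi$ cancel.
\end{proof}

We now define the localizer. It starts from $c=a=0$ and $B=I/r$. Put $\Lambda_0=2+\log(r/\delta)$.
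\begin{itemize}
\item A linear step with vector $q$ is \texttt{Update}$(\Lambda_0B^{-\top}q,\,0,\,0;\ 3rD\Lambda_0\|q\|)$.
\item A cut with normal $\hat n$ is \texttt{Update}$(\eta e,\,\eta ee^\top/2,\,0;\ \eta)$, where $e=B^{-\top}\hat n/\|B^{-\top}\hat n\|$ and $\eta=1/(8C_0D^2)$.
\item Every instruction is followed by a \emph{repair}, which uses no oracle. First, while $\|\mu\|>r$, apply the update of a cut with normal $\mu$. Then raise all singular values of $B$ that are below $1/(3rD)$ to that value, adjusting $c$ so that $\mu$ and $a$ do not change.
\end{itemize}
After a repair, $\|\mu\|\le r$ and $\|B^{-1}\|\le3rD$.

\begin{proposition}\label{penloc}
The repair terminates and does not increase $V(\omega')$ for any $\omega'$ with $\|\omega'\|\le r$. For $r\le5$, the localizer has constants $K=O(D^3\Lambda)$ and $\Gamma=O(D^3\Lambda^2)$, with the potential
\[
U=\frac1{\Lambda_0}\Big(\frac1{2D}\sum_{i=1}^D\big(V(\omega+\delta e_i)+V(\omega-\delta e_i)\big)-\log\delta\Big).
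\]
This potential is nonnegative in every state.
\end{proposition}
\begin{proof}
Put $\beta=(\det B)^{1/D}$. We have $V\ge\frac34\|w\|-\log\beta$. By the triangle inequality, the arithmetic--geometric mean inequality and Hadamard's inequality, the average in the definition of $U$ is at least
\[
\frac{3\delta}{4D}\sum_i\|Be_i\|-\log\beta\ge\frac{3\delta\beta}4-\log\beta\ge1+\log\frac{3\delta}4\ge\log\delta .
\]
Thus $U\ge0$. Initially $V\le\sqrt2+\log r$ on the ball of radius $r$, so $U\le1$.

Consider the update of a cut and a point $\omega'$ with $\ip{\hat n}{\omega'-\mu}\le0$. Then $\ip ez\le0$, and
\[
\chi(\omega')=\eta\big(1+\tfrac12\ip\psi e\big)\ip ez-\frac\eta{2D}\le-\frac\eta{2D}.
\]
By Proposition \ref{update}, $V(\omega')$ falls by at least $1/(32C_0D^3)$. The cuts made in a repair have this effect on the whole ball of radius $r$. Their number is finite, because the potential of the target $0$ stays nonnegative.

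Next, let a singular value $\varsigma<1/(3rD)$ increase while $\mu$ and $a$ stay fixed. Then $w=B(\omega'-\mu)-32a$ moves with speed at most $2r$. So $V(\omega')$ changes at a rate of at most $\frac54\cdot2r-1/(D\varsigma)<0$. This proves the claim on repairs, and (L3) with $K=32C_0D^3\Lambda_0$.

For a linear step, $\chi(\omega')=\Lambda_0\ip q{\omega'-\mu}$. Apply Proposition \ref{update} and average over $\omega'=\omega\pm\delta e_i$. This gives (L2) with $\Gamma=18C_0r^2D^3\Lambda_0^2$.
\end{proof}

\subsection{The noisy primal cut}
Define
\[
F(y',s')=\frac{f(y')-s'}{\eps},\qquad h(t)=\tfrac12\log\big(1+\max\{t,0\}^2\big).
\]
The function $F$ is convex and $(\sqrt2/\eps)$-Lipschitz. It may vary by a large amount near the center, and the logarithm in $h$ removes this scale. Put
\[
\alpha=\frac1{C_1D\sqrt\Lambda},\qquad\eta=\frac1{C_2D^3\Lambda^3},
\]
where $C_1$ and then $C_2$ are chosen large enough.

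A primal cut draws $\xi\sim N(0,I_D)$. It averages $1+\lceil64\sigma^2/\eps^2\rceil$ calls to obtain $\hat F=F(\mu+\alpha B^{-1}\xi)+\bar\zeta$, and sets $W=h(\hat F)$. Here $\bar\zeta$ is independent of $\xi$, has mean zero, and satisfies $\E\bar\zeta^2\le1/64$. The cut then applies \texttt{Update} with
\begin{equation}\label{est}
g=\frac\eta\alpha W\xi,\qquad H=\eta DW(\xi\xi^\top-I),\qquad\gamma=-\eta D\alpha W(\|\xi\|^2-D-1)\xi,
\end{equation}
and with the value of $\nu$ given in the proof below. A repair follows.

\begin{proposition}\label{noisycut}
Suppose that $|f(0)|\le\eps$ and that the primal center satisfies $F(\mu)\ge1$. For every $v\in Y$, the primal cut lowers the potential of $\omega^v$ by at least $1/(CD^3\Lambda^4)$ in expectation.
\end{proposition}
\begin{proof}
Fix $\omega'$ within $\delta$ of $\omega^v$, and let $z$ and $\psi$ refer to $\omega'$. By \eqref{inside}, $F(\omega')\le0$.

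\smallskip\noindent\emph{The averaged transform.} Let $\bar h(t)=\E h(t+\bar\zeta)$. This function is continuously differentiable, and $0\le\bar h'\le1/2$. We claim that
\begin{equation}\label{hbar}
t\bar h'(t)\ge\tfrac15\quad\text{for }t\ge1,\qquad t\bar h'(t)\ge-\tfrac1{256}\quad\text{for all }t .
\end{equation}
The event $|\bar\zeta|\le1/4$ has probability at least $3/4$. On it, for $t\ge1$, we have $th'(t+\bar\zeta)\ge\frac45\cdot\frac9{25}$. This proves the first bound. For $t<0$ we have $|t|h'(t+\bar\zeta)\le|t|\max\{\bar\zeta-|t|,0\}\le\bar\zeta^2/4$, which proves the second.

\smallskip\noindent\emph{The mean of the update.} Put $u=\alpha\xi$, $\tilde F(u)=F(\mu+B^{-1}u)$ and $\phi=\bar h\circ\tilde F$. Then $\phi$ is Lipschitz and $\E[W\mid\xi]=\phi(u)$. Gaussian integration by parts in \eqref{est} gives
\[
\E g=\eta\,\E\nabla\phi(u),\qquad\E H=\eta D\,\E[u\nabla\phi(u)^\top],\qquad\E\gamma=-\eta D\,\E[u\ip{\nabla\phi(u)}u].
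\]
Substituting into the definition of $\chi$, we obtain
\begin{equation}\label{meanchi}
\E\chi(\omega')=\eta\,\E\big[\kappa\,\ip{\nabla\phi(u)}{z-u}\big],\qquad\text{where }\kappa=1+D\ip\psi u .
\end{equation}
Since $\tilde F$ is convex and $\tilde F(z)=F(\omega')\le0$, for almost every $u$ we have
\[
\ip{\nabla\phi(u)}{z-u}\le-\tilde F(u)\,\bar h'(\tilde F(u)).
\]
Since $\tilde F(0)\ge1$, convexity also gives $\tilde F\ge1$ on a half-space $\mathcal H$ whose boundary contains the origin.

Let $\mathcal G=\{|\kappa-1|\le1/2\}$. The variable $\kappa-1$ is a centered Gaussian with standard deviation at most $5/(4C_1\sqrt\Lambda)$. Hence $\Prob(\mathcal G^c)\le2\exp(-2C_1^2\Lambda/25)$, which is at most $1/10$ for large $C_1$. The event $\mathcal G$ is symmetric in $u$, so $\Prob(\mathcal H\cap\mathcal G)\ge9/20$. By \eqref{hbar}, the contribution of $\mathcal G$ to the expectation on the right of \eqref{meanchi} is at most
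\[
-\frac12\cdot\frac15\cdot\frac9{20}+\frac32\cdot\frac1{256}<-\frac1{30}.
\]
On $\mathcal G^c$ we use $\|\omega'-\mu\|\le4$ and $\|B^{-1}\|\le6D$, which give
\[
|\ip{\nabla\phi(u)}{z-u}|\le\frac{4+6D\|u\|}{\eps}.
\]
The fourth moments of $\kappa$ and $\|u\|$ are bounded by absolute constants. By H\"older's inequality, $\mathcal G^c$ contributes at most $C(D/\eps)\Prob(\mathcal G^c)^{1/2}$. Since $D/\eps=e^\Lambda$, this is at most $1/120$ for large $C_1$. Therefore $\E\chi(\omega')\le-\eta/40$.

\smallskip\noindent\emph{The second moments.} We have $|\tilde F(u)|\le(5+9D\|u\|)/\eps$ and
\[
0\le W\le\log(1+|\tilde F(u)|)+\log(1+|\bar\zeta|).
\]
Since $\log(1+t)\le\sqrt t$ for $t\ge0$, it follows that $\E W^4\le C\Lambda^4$. For unit vectors $e,e'$, the $L^4$ norms of
\[
\ip\xi e,\qquad\ip e{(\xi\xi^\top-I)e'},\qquad(\|\xi\|^2-D-1)\ip\xi e
\]
are at most $C$, $C$ and $CD$, respectively. By the Cauchy--Schwarz inequality, the moment conditions of Proposition \ref{update} hold with $\nu=CC_1\eta D\Lambda^{3/2}$.

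For large $C_2$ we have $2C_0D\nu^2\le\eta/80$. So $V(\omega')$ falls by at least $\eta/80$ in expectation, and the repair does not increase it. Average over $\omega'=\omega^v\pm\delta e_i$ and divide by $\Lambda_0=O(\Lambda)$.
\end{proof}

\begin{proposition}\label{typeN}
For a term of type \textup{(N)} and $T\ge CD^3\Lambda^2/\eps^2$, there is a local method of accuracy $7\eps$ with $O(d^3\Lambda^6(1+\sigma^2/\eps^2))$ calls.
\end{proposition}
\begin{proof}
Use Algorithm \ref{alg:two} with two localizers from Proposition \ref{penloc}, the primal cut above, and $K=\lceil CD^3\Lambda^4\rceil$. Estimate each value by the median of $O(\log(1/\pi))=O(\Lambda)$ independent means of $1+\lceil4\sigma^2/\eps^2\rceil$ calls. By the inequalities of Chebyshev and Hoeffding, the error exceeds $\eps$ with probability at most $\pi$. Propositions \ref{penloc} and \ref{noisycut} give the rest of Assumption \ref{ass}. By Proposition \ref{twosided}, the accuracy is $7\eps$ and there are $O(d^3\Lambda^5)$ estimates and cuts. Each of them uses $O(\Lambda(1+\sigma^2/\eps^2))$ calls.
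\end{proof}

\section{The complexity of the sum}\label{sec6}
\begin{proof}[Proof of Theorem \ref{main}]
We give each term a local method of accuracy $\eps_j/2$ with $O(Q_j)$ calls.

For type (F), use Proposition \ref{typeF} with $K=\lceil CQ_j\rceil$ and $T$ large enough. For the other types, suppose first that $\eps_j\ge4G_jR_j$. Always announcing the center of $Y_j$ then has accuracy $2G_jR_j\le\eps_j/2$ and needs no calls. Otherwise, apply Proposition \ref{typeSV} or \ref{typeN} to the function
\[
y\mapsto\frac{f_j(A_jx^0+R_jy)}{G_jR_j},\qquad\text{with prices }\frac{p_{j,t}}{G_j}\text{ and }\eps=\frac{\eps_j}{16G_jR_j}.
\]
In the original units the accuracy is $7\eps_j/16$. Moreover $\Lambda=O(\Lambda_j)$, and the ratio $\sigma/\eps$ equals $16\sigma_j/\eps_j$.

No budget depends on $T$. Choose $T$ large enough for all local methods, and such that $\Delta\bar G/\sqrt T\le\frac12\sum_j\eps_j$. Proposition \ref{compose} then gives the error bound. Algorithm \ref{alg:fo} with $\sigma_j=0$ and the method for type (S) use no randomness.
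\end{proof}

\begin{remark}
The number $T$ of projections onto $X$ can be taken polynomial in $m$, the $d_j$, the $1/\eps_j$ and the constants of the problem. We do not bound the arithmetic work. In particular, types (S) and (V) use exact centers of gravity and exact function values.
\end{remark}

\subsection{The case of partially separable black boxes}
Since the $\eps_j$ are free, they can be adapted to the costs and the noise levels of the terms.

\begin{corollary}
Let the terms with indices in $\mathcal I$ be of type \textup{(N)} and all others of type \textup{(V)}. Let one evaluation of $f_j$ cost $c_j>0$. Then expected error $\eps$ is reached at a total evaluation cost of
\[
\tilde O\Big(\sum_{j\notin\mathcal I}c_jd_j^2+\sum_{j\in\mathcal I}c_jd_j^3+\frac1{\eps^2}\Big(\sum_{j\in\mathcal I}d_j(c_j\sigma_j^2)^{1/3}\Big)^3\Big),
\]
where the hidden factor is $\max_j\log^6(2+md_jG_jR_j/\eps)$.
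\end{corollary}
\begin{proof}
Put $w_j=d_j(c_j\sigma_j^2)^{1/3}$ for $j\in\mathcal I$ and $w_j=0$ otherwise, and let $S=\sum_jw_j$. Take $\eps_j=\eps/(2m)+\eps w_j/(2S)$, omitting the second summand if $S=0$. Then $\sum_j\eps_j\le\eps$. For $j\in\mathcal I$ we have $c_jd_j^3\sigma_j^2/\eps_j^2\le4S^2w_j/\eps^2$. Summing the bounds of Theorem \ref{main} gives the claim.
\end{proof}

Thus an exact term enters the cost only through logarithms of $1/\eps$, however it is coupled with the noisy ones.

\subsection{Lower bounds}
The additive form of Theorem \ref{main} is forced already by disjoint variables. The second part of the next result is a standard testing argument; compare \cite{Sha}.

\begin{proposition}\label{lower}
Let $X=Y_1\times\dots\times Y_m$, and let $A_j$ select block $j$.
\begin{enumerate}[(a)]
\item Suppose that, for each $j$, there is a distribution of functions $f_j$ and oracles on which every method with at most $N_j$ calls has expected error at least $b_j$ over $Y_j$. Then every method for \eqref{prob} that makes at most $N_j$ calls to oracle $j$, for each $j$, has expected error at least $\sum_jb_j$ on some instance.
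\item For type \textup{(N)} with Gaussian noise, one can take $b_j=\min\{G_jR_j/4,\ d_j\sigma_j/(8\sqrt{N_j})\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Draw the terms independently. The error is the sum of the errors in the blocks. For a fixed $j$, a method for the sum becomes a randomized method for $f_j$ alone if the other terms are drawn and simulated internally. So the expected error in block $j$ is at least $b_j$.

(b) Drop the index and center $Y$ at the origin. Put $\beta=\min\{GR/d,\ \sigma/(2\sqrt N)\}$. For uniformly random signs $s\in\{-1,1\}^d$, let
\[
f_s(y)=\sum_{i=1}^d\Big|\frac G{\sqrt d}\,y_i-\beta s_i\Big| .
\]
This function is convex and $G$-Lipschitz, and it attains the value $0$ in $Y$. Changing one sign changes it by at most $2\beta$ at every point. The two laws of the observations then have Kullback--Leibler divergence at most $2N\beta^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Each coordinate of the output therefore has the wrong sign with probability at least $1/4$, and each wrong sign costs at least $\beta$. The expected error is at least $d\beta/4$.
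\end{proof}

In particular, suppose that all terms are noisy and $\eps_j\le G_jR_j/4$. Then budgets $N_j\le d_j^2\sigma_j^2/(64\eps_j^2)$ cannot guarantee an error below $\sum_j\eps_j$. For bounded $d_j$, the noise term in Theorem \ref{main} is thus optimal up to logarithms. More generally, part (a) transfers every distributional lower bound for one function to sums. This is optimality in the worst case over $X$ and the $A_j$. For particular couplings, such as many terms in the same variables, random sampling of the terms can do better \cite{WS}.

\section{Conclusions}\label{sec7}
For convex terms that can be evaluated separately, we have shown that penalty decomposition can exploit small dimension, unequal costs, unequal noise and partial gradient information at the same time. Each term receives a budget that depends only on its own class and on its share of the error. Any further class of terms for which \eqref{local} can be proved may be added to Theorem \ref{main} without changing the other local methods.

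Several questions remain. The analysis uses convexity throughout, so it gives no bound for the nonconvex problems of \cite{CLPS}. The calls are sequential, and we have no corresponding bound on the number of parallel rounds. The noisy cut needs a noise law that does not depend on the query point, and we do not know whether a subcubic dependence on $d_j$ is compatible with \eqref{local}. Finally, the method takes many small steps between oracle calls and has not been tested numerically. A practical version would have to replace these steps by longer ones.

\begin{thebibliography}{99}\small
\bibitem{BJLR} A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff, \emph{Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret}, arXiv:2611.33531, 2026.
\bibitem{BGG} A. Beznosikov, E. Gorbunov and A. Gasnikov, \emph{Derivative-free method for composite optimization with applications to decentralized distributed optimization}, IFAC-PapersOnLine 53 (2020).
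\bibitem{BLE} S. Bubeck, Y.T. Lee and R. Eldan, \emph{Kernel-based methods for bandit convex optimization}, STOC, 2017.
\bibitem{CLPS} F. Cecere, M. Lapucci, D. Pucci and M. Sciandrone, \emph{Penalty decomposition derivative free method for the minimization of partially separable functions over a convex feasible set}, arXiv:2503.21631, 2025.
\bibitem{CSV} A.R. Conn, K. Scheinberg and L.N. Vicente, \emph{Introduction to Derivative-Free Optimization}, SIAM, 2009.
\bibitem{DJLPY} S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan and G. Ye, \emph{Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity}, NeurIPS, 2022; arXiv:2208.03811.
\bibitem{FHLM} H. Fokkema, D. van der Hoeven, T. Lattimore and J.J. Mayo, \emph{Online Newton method for bandit convex optimisation}, COLT, 2024; arXiv:2406.06506.
\bibitem{GLPSWY} M. Ghadiri, Y.T. Lee, S. Padmanabhan, W. Swartworth, D.P. Woodruff and G. Ye, \emph{Improving the bit complexity of communication for distributed convex optimization}, STOC, 2024; arXiv:2403.19146.
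\bibitem{Gla} E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov and M. Alkousa, \emph{Solving smooth min-min and min-max problems by mixed oracle algorithms}, MOTOR, 2021.
\bibitem{Iva} A. Ivanova, P. Dvurechensky, E. Vorontsova, D. Pasechnyuk, A. Gasnikov, D. Dvinskikh and A. Tyurin, \emph{Oracle complexity separation in convex optimization}, J. Optim. Theory Appl. 193 (2022).
\bibitem{Ker} P. Kerger, \emph{Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values}, arXiv:2607.13335, 2026.
\bibitem{Lan12} G. Lan, \emph{An optimal method for stochastic composite optimization}, Math. Program. 133 (2012).
\bibitem{Lan16} G. Lan, \emph{Gradient sliding for composite optimization}, Math. Program. 159 (2016).
\bibitem{LO} G. Lan and Y. Ouyang, \emph{Accelerated gradient sliding for structured convex optimization}, Comput. Optim. Appl. 82 (2022).
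\bibitem{LMW} J. Larson, M. Menickelly and S.M. Wild, \emph{Derivative-free optimization methods}, Acta Numer. 28 (2019).
\bibitem{LG} T. Lattimore and A. Gy\"orgy, \emph{A second-order method for stochastic bandit convex optimisation}, COLT, 2023; arXiv:2302.05371.
\bibitem{LSV} Y.T. Lee, A. Sidford and S.S. Vempala, \emph{Efficient convex optimization with membership oracles}, COLT, 2018.
\bibitem{LV} L. Lov\'asz and S. Vempala, \emph{The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms 30 (2007).
\bibitem{NY} A.S. Nemirovsky and D.B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{PT} M. Porcelli and Ph.L. Toint, \emph{Exploiting problem structure in derivative free optimization}, ACM Trans. Math. Software 48 (2022).
\bibitem{Pro} V.Yu. Protasov, \emph{Algorithms for approximate calculation of the minimum of a convex function from its values}, Math. Notes 59 (1996).
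\bibitem{RH} N. Rajaraman and Y. Han, \emph{The price of hidden curvature: Improved lower bounds for bandit convex optimization}, arXiv:2607.18652, 2026.
\bibitem{Sha} O. Shamir, \emph{On the complexity of bandit and derivative-free stochastic convex optimization}, COLT, 2013.
\bibitem{cubic} \emph{Stochastic convex optimization with one-point feedback breaking the cubic barrier on every convex body}, arXiv:2612.49284.
\bibitem{WS} B. Woodworth and N. Srebro, \emph{Tight complexity bounds for optimizing composite objectives}, NeurIPS, 2016.
\bibitem{ZZQL} H. Zhang, C. Zhang, Z. Qi and Z. Lin, \emph{Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization}, arXiv:2607.16558, 2026.
\bibitem{ZJ} J. Zhang and P. Jaillet, \emph{Multi-timescale gradient sliding for distributed optimization}, preprint, 2025.
\bibitem{Zin} M. Zinkevich, \emph{Online convex programming and generalized infinitesimal gradient ascent}, ICML, 2003.
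\end{thebibliography}

\end{document}
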